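# On the Gain of Cooperative Jamming When the Transmitters Do Not Know the Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with confidential messages under fast fading. The fading coefficients are i.i.d. over links and time, have a bounded density (as in Rayleigh fading), and are known only to the receivers. For fixed gains, Chen showed that Gaussian wiretap coding with interference treated as noise (the GWC-TIN scheme) is within a constant of the secure sum capacity when the interference exponent $\alpha$ of the symmetric channel is at most $2/3$. We find how far this conclusion extends in the fading model. For positive link exponents, the gap stays bounded as the power $P$ grows if and only if the direct exponents sum to at least the sum of the cross exponents, or the capacity itself is bounded. In the symmetric case the threshold moves from $2/3$ to $1$.

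We also determine what coordinated jamming adds. If the transmitters share $R_c$ random bits per channel use and $1/2<\alpha<1$, the secure sum capacity is
$$2(1-\alpha)\log P+2\log\big(1+\min\{R_c,\log P\}\big)+O(1),$$
uniformly in $P$ and $R_c$. The lower bound uses jamming signals built from Besicovitch sets. The upper bound uses a new aligned images inequality, in which the usual $\log\log P$ slack is replaced by a term logarithmic in the mutual information between the two inputs.

## I. Introduction

Information-theoretic secrecy goes back to Shannon [1], and secure capacity to Wyner [2] and to Csiszár and Körner [3]. Liu *et al.* [4] brought these notions to the interference channel, where each receiver eavesdrops on the other user's message. In such networks one transmitter can protect another by sending noise. This is called cooperative jamming [5], and when the noise is aligned with the signal it hides, it attains the optimal secure degrees of freedom of several channels [6].

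Jamming requires channel knowledge and coordination, so Chen [7] asked when it can be omitted. He gave conditions under which the GWC-TIN scheme, which uses only the link strengths, is within a constant of the secure sum capacity. In the symmetric case they reduce to $\alpha\le 2/3$. He later showed that, for almost all fixed real coefficients known to the transmitters, jamming increases the secure generalized degrees of freedom (GDoF) when $2/3<\alpha<2$ [8]. In that setting, randomness shared by the transmitters removes the GDoF cost of secrecy altogether [9].

Less is known when the transmitters have the link strengths but not the coefficients. The main tool there is the aligned images bound of Davoodi and Jafar [10], [11]. With it, Chan, Geng and Jafar [12] proved that treating interference as noise, with power control and Gaussian jamming, attains the secure GDoF region in a large weak-interference regime. Their work is the closest to ours; see also [13] for the Z channel. The counting argument behind these results loses a term of order $\log\log P$. It therefore gives no constant gap, and it does not distinguish independent transmitters from cooperating ones.

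In this work we resolve that term for two users under i.i.d. fast fading with a bounded density. We give necessary and sufficient conditions for the GWC-TIN scheme to be within a constant of the secure sum capacity. For weak interference, we then find the secure sum capacity to within a constant at every rate $R_c$ of common randomness. Where the common randomness gives an unbounded gain, doubling $R_c$ is worth about two secure bits, until $R_c$ is of order $\log P$. Our model differs from that of [7], where the magnitudes are fixed and known exactly, and we make no claim about that model.

The converse starts from the sum-rate inequality of [7]. Its new part is a bound on a difference of output entropies that is sensitive to the dependence between the inputs (Lemma 3). The logarithm in that bound is of the same kind as in Katz's estimate for maximal functions over finitely many directions [14], but it must hold per letter at every block length. The scheme adapts Keich's Besicovitch set [15] and Córdoba's overlap count [16] to complex gains of unbounded support.

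Section II describes the model and Section III states the results. Sections IV and V contain the converse and the scheme, with some proofs placed in the appendices. Section VI concludes. We write $\mathbb I$, $\mathbb H$ and $\mathrm h$ for mutual information, entropy and differential entropy. Logarithms have base 2, $x^+=\max\{x,0\}$, and $j=\sqrt{-1}$. Products and quotients of vectors are taken coordinatewise.

## II. System model and preliminaries

### A. Fading Gaussian interference channel

At time $t=1,\dots,n$, receiver $k$ observes
$$y_k(t)=\sum_{\ell=1}^2\sqrt{P^{\alpha_{k\ell}}}\,g_{k\ell}(t)\,x_\ell(t)+z_k(t),\qquad k=1,2. \tag{1}$$
Here $P\ge1$, all $\alpha_{k\ell}>0$, $\mathbb E|x_\ell(t)|^2\le1$, and the noises are i.i.d. $\mathcal{CN}(0,1)$. The coefficients $g_{k\ell}(t)$ are i.i.d. over $k,\ell,t$. They have unit second moment and a density on $\mathbb C$ bounded by $M$. Examples are Rayleigh fading, Rician fading, and a uniform law on a thin annulus. We write $\boldsymbol g$ for the collection of all coefficients. The receivers know $\boldsymbol g$, and the transmitters know only its law.

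Transmitter $k$ has a uniform message $w_k$ of rate $R_k$ and unlimited private randomness. Both transmitters also see a string $w_c$ of at most $nR_c$ uniform bits, which the receivers do not see. These variables are independent of each other and of the channel. A rate pair is achievable if, for every $\epsilon>0$ and all large $n$, some code has error probabilities at most $\epsilon$ and
$$\mathbb I(w_1;y_2^n|\boldsymbol g)\le n\epsilon,\qquad \mathbb I(w_2;y_1^n|\boldsymbol g)\le n\epsilon .$$
The supremum of $R_1+R_2$ is denoted by $C_{\rm sum}(R_c)$. Independent encoders, as in [7], correspond to $R_c=0$. Let
$$a\triangleq\alpha_{11}-\alpha_{21},\quad b\triangleq\alpha_{22}-\alpha_{12},\quad D\triangleq a+b,\quad \bar\alpha\triangleq\max\{\alpha_{11},\alpha_{22}\}. \tag{2}$$

The letter $c$ denotes a constant that depends only on $M$ and may change from line to line. A term $O(1)$ may also depend on the exponents, but not on $P$ or $R_c$.

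### B. The scheme without using cooperative jamming

We use two known coding theorems, in their usual extension to continuous alphabets, with $(y_k,\boldsymbol g)$ as the output of receiver $k$. By [3], a memoryless wiretap channel with input $V$ supports the secure rate
$$R_1=\mathbb I(V;y_1|\boldsymbol g)-\mathbb I(V;y_2|\boldsymbol g). \tag{3}$$
By [4, Theorem 2], for independent $x_1,x_2$ the pair
$$R_k=\mathbb I(x_k;y_k|\boldsymbol g)-\mathbb I(x_k;y_\ell|x_\ell,\boldsymbol g),\qquad \{k,\ell\}=\{1,2\}, \tag{4}$$
is achievable whenever both rates are nonnegative.

The GWC-TIN scheme uses (4) with $x_k\sim\mathcal{CN}(0,p_k)$ and $0\le p_k\le1$. Its best sum rate $R_{\rm GT}$ satisfies
$$(a^++b^+)\log P-c\ \le\ R_{\rm GT}\ \le\ (a^++b^+)\log P. \tag{5}$$
For the upper bound, note that
$$R_1\le\mathbb E\log(1+p_1P^{\alpha_{11}}|g_{11}|^2)-\mathbb E\log(1+p_1P^{\alpha_{21}}|g_{21}|^2)\le a^+\log P.$$
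For the lower bound, $p_1=P^{-\alpha_{21}}$ and $p_2\le P^{-\alpha_{12}}$ give $R_1\ge a\log P+\mathbb E\log|g_{11}|^2-2$. User 2 is treated in the same way, and a user whose bound is negative stays silent.

### C. Two elementary estimates

Call a complex random variable $\xi$ *tame* if $\mathbb E\log(1+|\xi|^2)\le c$. A sum or product of a fixed number of tame variables is tame, whatever their dependence. Inputs, noises and fading coefficients are tame. So is $1/g_{k\ell}$, because $\Pr[|g_{k\ell}|<r]\le\pi Mr^2$.

By a *fading ratio* we mean the ratio of two distinct coefficients. It is tame, and its density is at most $M\,\mathbb E|g_{k\ell}|^2=M$. Let $\psi(v)\triangleq(1+|v|^2)^{-2}$, whose integral over $\mathbb C$ is $\pi$.

**Lemma 1.** *Let $\xi$ be tame, let $A$ take values in a finite set, and let $\phi$ be a complex function on that set, possibly depending on $\boldsymbol g$. Then*
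$$\mathrm h(\xi)\le c, \tag{6}$$
$$\mathbb H(A\,|\,\phi(A)+\xi,\boldsymbol g)\le c+\mathbb E\log\sum_{u}\psi\big(\phi(A)-\phi(u)\big). \tag{7}$$
*In particular, if the values of $A$ lie in $\mathbb Z+j\mathbb Z$, then*
$$\mathbb H(A\,|\,A+\xi,\boldsymbol g)\le c. \tag{8}$$

*Proof.* Comparison with the density $\psi/\pi$ gives (6). For (7), compare with the conditional law $q(u|v)\propto\psi(v-\phi(u))$, and use $\psi(v+\xi)\le4\psi(v)/\psi(\xi)$. Finally, (8) holds because $\psi$ is summable over $\mathbb Z+j\mathbb Z$. ∎

## III. Main results

All results concern the fading channel of Section II-A.

### A. Results for independent transmitters

**Theorem 1.** *The gap $C_{\rm sum}(0)-R_{\rm GT}$ is bounded in $P$ if and only if*
$$\alpha_{11}+\alpha_{22}\ge\alpha_{12}+\alpha_{21} \tag{9}$$
*or*
$$\alpha_{11}+\alpha_{22}\le\min\{\alpha_{12},\alpha_{21}\}. \tag{10}$$
*If (9) is strict, that is, if $D>0$, then*
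$$C_{\rm sum}(0)-R_{\rm GT}\le6\log(2+\bar\alpha/D)+c. \tag{11}$$
*If $D=0$ the gap is at most $c$, and under (10) we have $C_{\rm sum}(0)\le c$. In all other cases the gap grows at least linearly in $\log P$.*

*Proof.* The claims under (9) follow from (5) and Lemma 2; see Remark 1 in Section IV. The other claims are proved in Appendices C-A and C-B. ∎

**Example 1.** Let $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=0.9$. The conditions of [7] fail here. For almost all fixed real coefficients known to the transmitters, the secure sum GDoF is $0.8$ [8]. Under unknown Rayleigh fading, Theorem 1 gives $C_{\rm sum}(0)=0.2\log P+O(1)$, so jamming gains only a bounded number of bits.

### B. Results for transmitters with common randomness

**Theorem 2.** *Suppose that $\alpha_{11}\ge\alpha_{21}$, $\alpha_{22}\ge\alpha_{12}$ and $D>0$. If $\min\{\alpha_{11},\alpha_{22}\}<\alpha_{12}+\alpha_{21}$, then for all $P\ge1$ and $R_c\ge0$,*
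$$C_{\rm sum}(R_c)=D\log P+2\log\big(1+\min\{R_c,\log P\}\big)+O(1). \tag{12}$$
*Otherwise $C_{\rm sum}(R_c)=D\log P+O(1)$.*

*Proof.* The upper bound in (12) is shown in Remark 1, and the lower bound in Section V. The second case follows from (5) and Appendix C-C. ∎

**Corollary 1** (Symmetric channel). *Let $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha\in(0,2)$. Without common randomness, the GWC-TIN scheme is within a constant of the secure sum capacity if and only if $\alpha\le1$. With common randomness,*
$$C_{\rm sum}(R_c)-R_{\rm GT}=\begin{cases}O(1), & 0<\alpha\le1/2,\\ 2\log(1+\min\{R_c,\log P\})+O(1), & 1/2<\alpha<1.\end{cases}$$

**Example 2.** In the channel of Example 1, common randomness of rate $\sqrt{\log P}$ adds $\log\log P+O(1)$ secure bits. Rate $\log P$ adds $2\log\log P+O(1)$ bits, and any higher rate adds only a constant more.

## IV. Converse

**Lemma 2.** *If $D>0$, then*
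$$C_{\rm sum}(R_c)\le(a^++b^+)\log P+2\log\big(1+\min\{R_c,\bar\alpha\log P\}\big)+6\log(2+\bar\alpha/D)+c. \tag{13}$$
*If $D=0$, then $C_{\rm sum}(R_c)\le(a^++b^+)\log P+c$.*

**Remark 1** (Converse proofs of Theorems 1 and 2). Setting $R_c=0$ and comparing with (5) gives (11) and the claim for $D=0$. Under the assumptions of Theorem 2 we have $a^++b^+=D$, so (13) gives the upper bound in (12).

### A. Proof of Lemma 2

The first step is from [7]. By Fano's inequality and secrecy, $nR_k$ is at most $\mathbb I(w_k;y_k^n|\boldsymbol g)-\mathbb I(w_k;y_\ell^n|\boldsymbol g)+o(n)$ for $\ell\neq k$. When the two bounds are added, the entropies that are not conditioned on a message cancel:
$$n(R_1+R_2)-o(n)\le\big[\mathrm h(y_2^n|w_1,\boldsymbol g)-\mathrm h(y_1^n|w_1,\boldsymbol g)\big]+\big[\mathrm h(y_1^n|w_2,\boldsymbol g)-\mathrm h(y_2^n|w_2,\boldsymbol g)\big]. \tag{14}$$

For random vectors $X,W\in\mathbb C^n$ with finite second moments, define
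$$F(\lambda)\triangleq\mathbb I(X,W;\ \lambda GX+W+Z\,|\,G). \tag{15}$$
Here $G$ is a vector of i.i.d. fading ratios, $Z\sim\mathcal{CN}(0,I_n)$, and $G$, $Z$ and $(X,W)$ are independent.

For any input vector $\Xi$ with finite second moments and any fixed $u\in\mathbb C^n$,
$$\mathbb I(\Xi;u\Xi+Z)\le\mathbb I(\Xi;\Xi+Z)+\sum_t(\log|u_t|^2)^+. \tag{16}$$
Indeed, let $\bar u_t=\max\{1,|u_t|\}$. By data processing the left side is at most $\mathrm h(\Xi+Z/\bar u)-\mathrm h(Z/\bar u)$, and $\mathrm h(\Xi+Z/\bar u)\le\mathrm h(\Xi+Z)$.

Fix a value $w$ of $w_1$. Put $X=P^{\alpha_{11}/2}x_1^n$, $W=P^{\alpha_{12}/2}x_2^n$ and $\lambda=P^{-D/2}$. Then
$$y_1^n=g_{12}\Big(\frac{g_{11}}{g_{12}}X+W\Big)+z_1^n,\qquad y_2^n=P^{b/2}g_{22}\Big(\lambda\frac{g_{21}}{g_{22}}X+W\Big)+z_2^n .$$
Applying (16) to each output, conditionally on $\boldsymbol g$, gives
$$\mathrm h(y_2^n|w_1=w,\boldsymbol g)-\mathrm h(y_1^n|w_1=w,\boldsymbol g)\le F(\lambda)-F(1)+nb^+\log P+cn, \tag{17}$$
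where $F$ is computed for the law of $(X,W)$ given $w_1=w$.

If $D=0$, then $F(\lambda)=F(1)$. If $D>0$, we apply Lemma 3 below and average over $w$. The bound in that lemma is concave and nondecreasing in $(R,S)$. The average of $S$ is at most $P^{\alpha_{11}}$. The average of $R$ is $\frac1n\mathbb I(x_1^n;x_2^n|w_1)\le R_c$, since the inputs are independent given $(w_1,w_c)$. Moreover,
$$\log(2+P^{\alpha_{11}})\le2+\bar\alpha\log P,\qquad \log(2/\lambda)=1+\tfrac D2\log P,$$
so the ratio of these two quantities is at most $2+2\bar\alpha/D$. Hence the first bracket in (14) is at most
$$n\big[b^+\log P+\log(1+\min\{R_c,\bar\alpha\log P\})+3\log(2+\bar\alpha/D)+c\big].$$
Exchanging the users bounds the second bracket, with $a$ in place of $b$. This proves Lemma 2, given the following inequality.

**Lemma 3.** *Let $X,W\in\mathbb C^n$ have finite second moments and any joint law, and let $0<\lambda\le1$. Put*
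$$R=\tfrac1n\mathbb I(X;W),\qquad S=\tfrac1n\mathbb E\|X\|^2,\qquad K=2+\frac{\log(2+S)}{\log(2/\lambda)}.$$
*Then*
$$\tfrac1n\big(F(\lambda)-F(1)\big)\le\log\big(1+\min\{R,\log(2+S)\}\big)+3\log K+c. \tag{18}$$

### B. Proof of Lemma 3

Two inputs with the same output may differ at any of about $\log S$ scales, and the $\log\log P$ in the aligned images bound is the cost of naming that scale. We name it only roughly, at a cost of order $\log K$. We then show that the rest of the cost is controlled by the dependence between $X$ and $W$.

We will use the following standard fact. If $N_1,\dots,N_n$ are nonnegative integer variables with $\frac1n\sum_t\mathbb EN_t\le\mu$, then
$$\mathbb H(N_1,\dots,N_n)\le n\log\big(e(1+\mu)\big). \tag{19}$$

*1) A second input with the same output.* Let $Y=GX+W+Z$. Let $(X',W',Z')$ be a conditionally independent copy of $(X,W,Z)$ given $(Y,G)$. Write $U=(X,W)$ and $U'=(X',W')$. The pair $(U,U')$ is exchangeable, and
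$$G_t(X_t-X_t')+(W_t-W_t')=Z_t'-Z_t. \tag{20}$$
Since $U$ is independent of $G$, data processing gives
$$F(1)=\mathbb I(U';Y,G)\ge\mathbb I(U';U,G)=\mathbb I(U;U')+\mathbb I(U,U';G).$$
The $G_t$ are independent, so $\mathbb I(U,U';G)\ge\sum_t\mathbb I(U_t,U_t';G_t)$.

Let $\sigma_t=\max\{1,|X_t-X_t'|\}$. We apply the Donsker–Varadhan inequality to the law of $G_t$ given $(U_t,U_t')$, with the test function
$$f(\gamma)=-|\gamma(X_t-X_t')+W_t-W_t'|^2.$$
By (20), $\mathbb Ef(G_t)\ge-4$. The mean of $2^f$ under the marginal law of $G_t$ is at most $c/\sigma_t^2$, because that law has bounded density. This is the collision estimate of [10]. We obtain
$$F(1)\ge\mathbb I(U;U')+2\sum_t\mathbb E\log\sigma_t-cn. \tag{21}$$

*2) A dyadic grid.* We use a random grid, as in [17]. Level 0 is a uniformly shifted partition of $\mathbb C$ into unit squares. Level $i+1$ is obtained by grouping the squares of level $i$ into $2\times2$ blocks, in one of the four possible ways chosen uniformly.

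Two points $u,v$ are separated at level $i$ with probability at most $2^{1-i}|u-v|$. Almost surely, every bounded set lies in some square. Let $m(u,v)$ be the least level at which $u$ and $v$ share a square, and let
$$\chi(u,v)\triangleq m(u,v)+1-\log\max\{1,|u-v|\}.$$
Then $\chi\ge0$ for every grid. Summing the separation probabilities over $i$ shows that its mean over grids is at most 5. We may therefore fix a grid, in which every bounded set lies in some square, such that
$$\sum_t\mathbb E\big[\chi(X_t,X_t')+\chi(W_t,W_t')\big]\le10n.$$

Define $m_t=m(X_t,X_t')$ and $e_t=(m(W_t,W_t')-m_t)^+$. By (20),
$$e_t\le\chi(W_t,W_t')+\log(1+|G_t|+|Z_t-Z_t'|).$$
Consequently,
$$\sum_t\mathbb Em_t\le\sum_t\mathbb E\log\sigma_t+cn,\qquad\sum_t\mathbb Ee_t\le cn. \tag{22}$$

*3) Rounding the scales.* Let $\delta=\lfloor\log(2/\lambda)\rfloor\ge1$ and $\kappa_t=\delta\lfloor m_t/\delta\rfloor$. Let $L=(\kappa_t,e_t)_{t\le n}$. By Jensen's inequality, $\frac1n\sum_t\mathbb E\log\sigma_t\le\frac12\log(1+4S)$. Applying (19) to the integers $\kappa_t/\delta$ and $e_t$, and using (22), gives
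$$\mathbb H(L)\le n(\log K+c). \tag{23}$$

We need the following variables.

- $T$ consists of $L$ and, for every $t$, the square of level $\kappa_t+\delta$ that contains $X_t$. This square also contains $X_t'$.
- $\hat X_t$ and $\hat X_t'$ are the squares of level 0 that contain $X_t$ and $X_t'$.
- $\hat W_t$ and $\hat W_t'$ are the squares of level $\kappa_t$ that contain $W_t$ and $W_t'$.
- $d_t=m_t+e_t-\kappa_t\ge0$. Thus $\hat W_t$ and $\hat W_t'$ lie in a common square of level $\kappa_t+d_t$.

All of them have finite entropy. Since $T$ is symmetric in $U$ and $U'$, the pair $(U,U')$ remains exchangeable given $T$.

Evaluate $F(\lambda)$ with a fresh independent pair $(G^\circ,Z^\circ)$, and reveal $(T,\hat W)$ to the receiver. Since $\lambda2^\delta\le2$, the receiver then knows $\lambda G_t^\circ X_t+W_t$ to within $2^{\kappa_t}(1+2|G_t^\circ|)$. By (6),
$$F(\lambda)\le\mathbb H(T)+\mathbb H(\hat W|T)+2\sum_t\mathbb E\kappa_t+cn. \tag{24}$$

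Given $L$, the variable $T$ is a function of $U$ and also a function of $U'$. Hence
$$\mathbb I(U;U')\ge\mathbb I(U;U'|L)-\mathbb H(L)=\mathbb H(T)+\mathbb I(U;U'|T)-2\mathbb H(L).$$
Combining this with (21)–(24) gives
$$F(\lambda)-F(1)\le\Lambda+2n\log K+cn, \tag{25}$$
where
$$\Lambda\triangleq\mathbb H(\hat W|T)-\mathbb I(U;U'|T)-2\sum_t\mathbb Ed_t.$$

*4) Two bounds on $\Lambda$.* The first bound below is useful when $\hat X$ and $\hat X'$ share much information, and the second when they share little.

**Lemma 4.** *With the notation above,*
$$\Lambda\le\mathbb I(\hat X;\hat W|T)-\mathbb I(\hat X;\hat X'|T), \tag{26}$$
$$\Lambda\le n\log\big(1+\tfrac1n\mathbb I(\hat X;\hat X'|T)\big)+cn. \tag{27}$$

*Proof.* The proof is given in Appendix A. ∎

If $\mathbb I(\hat X;\hat X'|T)\ge\mathbb I(\hat X;\hat W|T)$, then $\Lambda\le0$ by (26). Otherwise we use (27). In both cases,
$$\Lambda\le n\log\big(1+\tfrac1n\mathbb I(\hat X;\hat W|T)\big)+cn.$$
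Given $L$, the variable $T$ is a function of $\hat X$, and $\hat W$ is a function of $W$. Therefore
$$\mathbb I(\hat X;\hat W|T)\le\mathbb I(\hat X;W|L)\le\mathbb I(\hat X;W)+\mathbb H(L).$$
Here $\mathbb I(\hat X;W)$ is at most $nR$, and also at most $\mathbb H(\hat X)\le n(\log(2+S)+c)$. Together with (23), this yields
$$\Lambda\le n\big[\log(1+\min\{R,\log(2+S)\})+\log K+c\big].$$
Substituting into (25) proves (18). ∎

## V. The scheme with cooperative jamming

This section proves the lower bound in (12). The scheme uses the following pair of signals.

**Lemma 5.** *Let $s\ge1$ be an integer and let $Q=2^{8s^2}$. Let $A$ be uniform on $\{0,\dots,Q-1\}+j\{0,\dots,Q-1\}$ and independent of $\boldsymbol g$. There is a function $B$ of $A$, with $|B|\le2sQ$, such that for every fading ratio $G$ and every tame $\xi$,*
$$\mathrm h(B+GA+\xi\,|\,\boldsymbol g)\le\log(Q^2/s^2)+c, \tag{28}$$
$$\mathbb H\big(A\,\big|\,s(B+GA)+\xi,\boldsymbol g\big)\le c. \tag{29}$$

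*Proof.* The construction is given in Appendix B. ∎

In words, the $Q^2$ points $B+GA$ overlap about $s^2$ times at unit resolution, yet can almost be told apart at resolution $1/s$. We send two such pairs. One is compressed at the legitimate receiver and the other at the eavesdropper, and each contributes $\log s^2$ secure bits.

### A. Signal design

By symmetry, assume that $\alpha_{22}<\alpha_{12}+\alpha_{21}$, which means $\alpha_{11}>D$. Put
$$\eta=\min\{1,D,\alpha_{12},\alpha_{11}-D\}>0,\qquad\mu=\min\{R_c,\log P\}.$$
If $\eta\mu<48$, then $\log(1+\mu)=O(1)$ and (5) suffices. Otherwise let $s=\lfloor\sqrt{\eta\mu/48}\rfloor$, $Q=2^{8s^2}$ and $\rho=P^{D/2}$. Then
$$Q^6\le P^\eta,\qquad32s^2\le R_c,\qquad s^2\ge\eta\mu/192. \tag{30}$$

At each time, the transmitters use $32s^2$ common bits to draw two independent copies $(A_1,B_1)$ and $(A_2,B_2)$ of the pair in Lemma 5. Let $V$ and $V_0$ be independent and uniform on the unit square $[0,1)+j[0,1)$. The variable $V$ is the input of a wiretap code for $w_1$. The variable $V_0$ is private noise of transmitter 2, which sends no message. The channel inputs are
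$$x_1=P^{-\alpha_{11}/2}\big[s\rho Q(A_2+V)+B_1\big],\qquad x_2=P^{-\alpha_{12}/2}\big[sQB_2+A_1+V_0\big].$$
The two brackets have moduli at most $\rho Q^3$ and $Q^3$, respectively. So (30) gives $|x_1|,|x_2|\le1$. It also gives $|B_1|,|B_2|\le\rho$.

Let $G_1=g_{12}/g_{11}$ and $G_2=g_{21}/g_{22}$. The normalized outputs are
$$\tilde y_1\triangleq\frac{y_1}{g_{11}}=s\rho Q(A_2+V)+sQG_1B_2+(B_1+G_1A_1)+\xi_1,$$
$$\tilde y_2\triangleq\frac{y_2}{P^{b/2}g_{22}}=sQ(B_2+G_2A_2+G_2V)+A_1+\xi_2,$$
where
$$\xi_1=G_1V_0+\frac{z_1}{g_{11}},\qquad \xi_2=V_0+\frac{G_2B_1}{\rho}+\frac{z_2}{P^{b/2}g_{22}}.$$
Both $\xi_1$ and $\xi_2$ are tame, since $b\ge0$.

### B. Secure rate

The variable $\tilde y_1/(s\rho Q)$ equals $A_2$ plus a tame term, so $\mathbb H(A_2|y_1,\boldsymbol g)\le c$ by (8). Hence
$$\begin{aligned}\mathbb I(V;y_1|\boldsymbol g)&\ge\mathbb I(V;y_1|A_2,\boldsymbol g)-c\\&\ge\log(s\rho Q)^2-\mathrm h(B_1+G_1A_1+\xi_1|\boldsymbol g)-c\\&\ge D\log P+2\log s^2-c,\end{aligned}\tag{31}$$
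where the second step uses $\mathrm h(\tilde y_1|A_2,\boldsymbol g)\ge\mathrm h(s\rho QV)$, and the third uses (28).

At receiver 2, $\tilde y_2/(sQ)$ equals $B_2+G_2A_2$ plus a tame term. By (28),
$$\mathrm h(\tilde y_2|\boldsymbol g)\le\log(sQ)^2+\log(Q^2/s^2)+c=4\log Q+c.$$
On the other hand,
$$\mathrm h(\tilde y_2|V,\boldsymbol g)=\mathbb H(A_1,A_2)-\mathbb H(A_2|\tilde y_2,V,\boldsymbol g)-\mathbb H(A_1|\tilde y_2,V,A_2,\boldsymbol g)+\mathrm h(\tilde y_2|V,A_1,A_2,\boldsymbol g).$$
The first entropy on the right is $4\log Q$. The second is at most $c$ by (29), since $\tilde y_2/Q-sG_2V$ equals $s(B_2+G_2A_2)$ plus a tame term. The third is at most $c$ by (8). The last is at least $\mathrm h(V_0)=0$. Therefore $\mathbb I(V;y_2|\boldsymbol g)\le c$.

The channel from $V$ to the receivers is memoryless. By (3), (30) and (31), it supports the secure rate
$$R_1\ge D\log P+2\log s^2-c\ge D\log P+2\log(1+\mu)-O(1).$$
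This is the lower bound in (12). ∎

## VI. Conclusion and discussion

Under i.i.d. fading with a bounded density, unknown to the transmitters, the GWC-TIN scheme is within a constant of $C_{\rm sum}(0)$ exactly when (9) or (10) holds. In the regime of (12), jamming gives an unbounded gain exactly when both the power and the rate of common randomness are unbounded, and the gain is logarithmic in that rate.

Two questions remain. First, the gap in (11) grows like $\log(1/D)$ as $D\to0$, and we do not know whether it can be bounded independently of the exponents. Second, step (21) needs a bounded density on $\mathbb C$ and fresh fading at each time. Our converse therefore covers neither coefficients of exactly known magnitude nor coefficients that stay fixed over the block.

## Appendix A. Proof of Lemma 4

### A. Proof of bound (26)

Given $T$, the pair $(\hat X,\hat W)$ is a function of $U$, and $(\hat X',\hat W')$ is a function of $U'$. By the chain rule,
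$$\begin{aligned}\mathbb I(U;U'|T)&\ge\mathbb I(\hat X;\hat X'|T)+\mathbb I(\hat W;\hat X',\hat W'|\hat X,T)\\&=\mathbb I(\hat X;\hat X'|T)+\mathbb H(\hat W|T)-\mathbb I(\hat X;\hat W|T)-\mathbb H(\hat W|\hat X,\hat X',\hat W',T).\end{aligned}$$
The variables $\hat X,\hat X',T$ determine every $d_t$. Given $\hat W_t'$ as well, there are at most $4^{d_t}$ possibilities for $\hat W_t$. So the last entropy is at most $2\sum_t\mathbb Ed_t$, which proves (26).

### B. Proof of bound (27)

*1) A short description of the scales.* We construct a variable $J$, which includes a set $\Omega\subseteq\{1,\dots,n\}$, with the following two properties.

(i) The values $(d_t)_{t\in\Omega}$ are determined by $(\hat X,T,J)$. The values $(d_t)_{t\notin\Omega}$ are determined by $(\hat X',T,J)$.

(ii) $\mathbb H(J|T)\le n\log\big(1+\frac1n\mathbb I(\hat X;\hat X'|T)\big)+cn$.

The idea is that of light edges in a tree [18]: when two paths separate, one of them loses at least half of the mass.

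Fix a value of $T$, and let $p$ be the common conditional law of $\hat X$ and $\hat X'$. For $x,x'$ in the support of $p$, we define nested sets $\mathcal C_0\supseteq\dots\supseteq\mathcal C_n$, each containing both $x$ and $x'$. Let $\mathcal C_0$ be the support of $p$.

Given $\mathcal C_{t-1}$, let $p_t$ be the law of the $t$th coordinate under $p(\cdot|\mathcal C_{t-1})$. Let $\mathcal B_t$ be the smallest square that contains $x_t$ and $x_t'$. Its level is $m_t$. Define the integer $\nu_t\ge0$ by
$$2^{-\nu_t-1}<p_t(\mathcal B_t)\le2^{-\nu_t}.$$
Let $\mathcal B_t^+$ be the union of all squares that contain $x_t$ and have $p_t$-mass at most $2^{-\nu_t}$. These squares form a chain that includes $\mathcal B_t$. Hence $p_t(\mathcal B_t^+)\le2^{-\nu_t}$, and using $x_t'$ in place of $x_t$ gives the same union. Let $\mathcal C_t$ consist of the elements of $\mathcal C_{t-1}$ whose $t$th coordinate lies in $\mathcal B_t^+$.

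By induction, $\mathcal C_t$ is determined by $(x,\nu_1,\dots,\nu_t)$, and equally by $(x',\nu_1,\dots,\nu_t)$. Also,
$$p(\mathcal C_n)\le2^{-\sum_t\nu_t}. \tag{32}$$

For at least one of $x_t$ and $x_t'$, the number $m_t$ is the least level at which the square containing it has $p_t$-mass greater than $2^{-\nu_t-1}$. This is clear if $m_t=0$. If $m_t\ge1$, then $x_t$ and $x_t'$ lie in different children of $\mathcal B_t$, and one of these children has mass at most $2^{-\nu_t-1}$.

Let $\Omega$ be the set of $t$ for which $x_t$ has this property. Let $J=(\nu_1,\dots,\nu_n,\Omega)$, evaluated at $(x,x')=(\hat X,\hat X')$. Since $d_t$ is determined by $m_t$ and $T$, property (i) holds.

For (ii), suppose first that $x$ and $x'$ are drawn independently from $p$. For fixed $x$, all $x'$ that produce a given vector $\nu$ lie in one set $\mathcal C_n$. By (32),
$$\mathbb E_{p\otimes p}\,2^{\frac12\sum_t\nu_t}\le\sum_\nu2^{-\frac12\sum_t\nu_t}\le4^n.$$
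The Donsker–Varadhan inequality, averaged over $T$, now gives under the true law
$$\sum_t\mathbb E\nu_t\le2\,\mathbb I(\hat X;\hat X'|T)+4n.$$
Property (ii) follows from (19) and $\mathbb H(\Omega)\le n$.

*2) A maximal inequality for entropy.*

**Lemma 6.** *Fix levels $\kappa_1,\dots,\kappa_n$. Let $\hat W$ and $\bar W$ be random vectors of finite entropy whose $t$th entries are squares of level $\kappa_t$. Let $r$ be a random vector of nonnegative integers such that $\hat W_t$ and $\bar W_t$ always lie in a common square of level $\kappa_t+r_t$. Then*
$$\mathbb I(\bar W;\hat W,r)\ge\tfrac12\mathbb H(\bar W)+\tfrac12\mathbb H(\hat W)-2\sum_t\mathbb Er_t-n.$$

*Proof.* Let $f$ be the square root of the probability mass function of $\bar W$, so that $\sum f^2=1$. For a vector $w$ of squares, let $\mathcal R(w,r)$ be the set of the $4^{\sum_tr_t}$ vectors whose $t$th entry shares a square of level $\kappa_t+r_t$ with $w_t$, for every $t$. Let $f^*(w)$ be the supremum over $r$ of the average of $f$ on $\mathcal R(w,r)$.

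In one coordinate, the dyadic maximal operator has $\ell^2$ norm at most 2, by Doob's inequality. The function $f^*$ is at most the result of applying these $n$ operators to $f$ in turn. Thus $\sum(f^*)^2\le4^n$.

Gibbs' inequality states that $\mathbb H(\Xi)+\mathbb E\log\varphi(\Xi)\le\log\sum\varphi$ for $\varphi\ge0$. We apply it to $\bar W$ given $(\hat W,r)$, with $\varphi=f$ restricted to $\mathcal R(\hat W,r)$. Since $\mathbb E\log f(\bar W)=-\frac12\mathbb H(\bar W)$, we get
$$\mathbb H(\bar W|\hat W,r)-\tfrac12\mathbb H(\bar W)\le2\sum_t\mathbb Er_t+\mathbb E\log f^*(\hat W).$$
Applying it to $\hat W$ with $\varphi=(f^*)^2$ gives $\mathbb E\log f^*(\hat W)\le n-\frac12\mathbb H(\hat W)$. The two inequalities prove the lemma. ∎

*3) A hybrid vector.* This step is an entropy version of the $TT^*$ argument for maximal operators. Let $\bar W_t=\hat W_t'$ for $t\in\Omega$ and $\bar W_t=\hat W_t$ for $t\notin\Omega$. Put
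$$r_t=d_t\mathbf 1\{t\in\Omega\},\qquad r_t'=d_t\mathbf 1\{t\notin\Omega\},\qquad \Theta=(\hat W,r),\qquad\Theta'=(\hat W',r').$$
Given $(T,J)$, property (i) makes $\Theta$ a function of $U$ and $\Theta'$ a function of $U'$. Lemma 6 applies conditionally to $(\hat W,\bar W,r)$ and to $(\hat W',\bar W,r')$. Therefore
$$\begin{aligned}\mathbb I(U;U'|T,J)&\ge\mathbb I(\Theta;\Theta'|T,J)\\&\ge\mathbb I(\bar W;\Theta|T,J)+\mathbb I(\bar W;\Theta'|T,J)-\mathbb H(\bar W|T,J)\\&\ge\tfrac12\mathbb H(\hat W|T,J)+\tfrac12\mathbb H(\hat W'|T,J)-2\sum_t\mathbb Ed_t-2n,\end{aligned}\tag{33}$$
where the second step is the conditional form of $\mathbb I(\bar W;\Theta')\le\mathbb I(\Theta;\Theta')+\mathbb H(\bar W|\Theta)$.

It remains to remove $J$. By the chain rule,
$$\mathbb I(U;U'|T)\ge\mathbb I(U;U',J|T)-\mathbb H(J|T)\ge\mathbb I(\hat W;J|T)+\mathbb I(U;U'|T,J)-\mathbb H(J|T).$$
The same bound holds with $\hat W'$ in place of $\hat W$. We average the two bounds and insert (33). Since $\mathbb H(\hat W'|T)=\mathbb H(\hat W|T)$, the result is
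$$\Lambda\le\mathbb H(J|T)+2n.$$
Property (ii) now gives (27). ∎

## Appendix B. Proof of Lemma 5

*1) A slow path through the plane.* For integers $|p|\le s-1$, let $\theta_p=p/(s-|p|)$. Then $1+|\theta_p|=s/(s-|p|)$. For $|p-q|\le d$, direct computation gives
$$|\theta_p-\theta_q|\le\frac ds(1+|\theta_p|)(1+|\theta_q|),\qquad1+|\theta_q|\le(1+d)(1+|\theta_p|).$$
Given a real $x$, let $\theta_p$ be the point closest to $x$ among those between $0$ and $x$. Then $|x-\theta_p|\le2(1+|x|)^2/s$. For $|x|<s-1$ this follows from the case $d=1$ above, and otherwise from $1+|x|\ge s$. Hence
$$|x-\theta_q|\le(2+d+d^2)(1+|x|)^2/s\qquad\text{whenever }|p-q|\le d. \tag{34}$$

Let $N=8s^2$. List the $(2s-1)^2$ index pairs as $(p_i,q_i)$, row by row in alternating directions, so that consecutive pairs are neighbors. Repeat the last pair until $i=N$. Put $\tau_i=\theta_{p_i}+j\theta_{q_i}$. By (34), for every $G\in\mathbb C$ there is an index $i(G)\le N/2$ such that
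$$|G-\tau_{i(G)+d}|\le\sqrt2\,(2+d+d^2)(1+|G|)^2/s,\qquad0\le d\le N-i(G). \tag{35}$$

*2) The pair.* Write $A=\sum_{i=1}^N\varepsilon_i2^{N-i}$, with independent uniform digits $\varepsilon_i\in\{0,1,j,1+j\}$. Following the digit construction of [15], let
$$B=-\sum_{i=1}^N\tau_i\varepsilon_i2^{N-i},\qquad\text{so that}\qquad B+GA=\sum_{i=1}^N(G-\tau_i)\varepsilon_i2^{N-i}.$$
Since $|\tau_i|\le\sqrt2s$ and $|\varepsilon_i|\le\sqrt2$, we have $|B|\le2sQ$.

*3) Proof of (28).* Let $\ell=2^{N-i(G)}/s\ge1$. By (35), the terms with $i\ge i(G)$ have total modulus at most $24(1+|G|)^2\ell$. Once $G$ and the first $i(G)-1$ digits are known, $B+GA+\xi$ is therefore a known point plus $\ell$ times a tame variable. Those digits carry $2(i(G)-1)$ bits. By (6),
$$\mathrm h(B+GA+\xi|\boldsymbol g)\le\mathbb E\big[2i(G)+\log\ell^2\big]+c=\log(Q^2/s^2)+c.$$

*4) Proof of (29).* We count overlaps as in [16]. Apply (7) with $\phi(u)=s(B(u)+Gu)$. For $u\ne v$, the density bound on $G$ gives
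$$\mathbb E\,\psi\big(\phi(v)-\phi(u)\big)\le\frac{\pi M}{s^2|u-v|^2}.$$
There are $8m$ Gaussian integers at sup-norm distance $m$ from $v$, so
$$\sum_{u\ne v}|u-v|^{-2}\le8(1+\ln Q)\le64s^2.$$
By Jensen's inequality, the expectation in (7) is at most $\log(1+64\pi M)$. ∎

## Appendix C. The remaining cases of Theorems 1 and 2

### A. The capacity is bounded under (10)

Let $R_c=0$ and $v^n=P^{\alpha_{11}/2}g_{11}x_1^n+z_1^n$. Since $x_2^n$ is independent of $(w_1,v^n,\boldsymbol g)$,
$$nR_1-o(n)\le\mathbb I(w_1;v^n|\boldsymbol g)-\mathbb I(w_1;y_2^n|\boldsymbol g)\le\mathbb I(w_1;v^n|y_2^n,\boldsymbol g)\le\mathrm h(v^n|y_2^n,\boldsymbol g)-\mathrm h(z_1^n).$$
At each time,
$$v-P^{a/2}\frac{g_{11}}{g_{21}}y_2=z_1-\frac{g_{11}}{g_{21}}\big(P^{(a+\alpha_{22})/2}g_{22}x_2+P^{a/2}z_2\big).$$
This is tame, because (10) gives $a+\alpha_{22}\le0$. By (6), $R_1\le c$. The same argument gives $R_2\le c$.

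### B. Jamming is needed when (9) and (10) fail

The scheme uses a jamming signal that the legitimate receiver can resolve, an idea found in [19].

Here $D<0$. We can label the users so that $b<0$ and $\min\{\alpha_{21},\alpha_{22}\}>(-a)^+$. If one of $a,b$ is nonnegative, label them so that $a\ge0$. Otherwise label them so that $\alpha_{21}\le\alpha_{12}$, and use $\alpha_{11}>0$ and the failure of (10). Put $u=\min\{\alpha_{21},\alpha_{22},-D\}$. Then $u>(-a)^+$, and so
$$a+u>a^+=a^++b^+.$$

For large $P$, let $Q=\lfloor P^{u/2}/2\rfloor$. Let $A$ be a private variable of transmitter 2, uniform on $\{0,\dots,Q-1\}+j\{0,\dots,Q-1\}$. Let the wiretap input $V$ be uniform on the unit square. The inputs $x_1=P^{-\alpha_{21}/2}QV$ and $x_2=P^{-\alpha_{22}/2}A$ have modulus at most 1.

Since $Q\le P^{-D/2}$ and $b<0$, the variable $P^{b/2}y_1/g_{12}$ equals $A$ plus a tame term. By (8),
$$\mathbb I(V;y_1|\boldsymbol g)\ge\mathbb I(V;y_1|A,\boldsymbol g)-c\ge(a+u)\log P-c.$$
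The eavesdropper observes $y_2=g_{21}QV+g_{22}A+z_2$. By (6), $\mathrm h(y_2|\boldsymbol g)\le2\log Q+c$. By (8),
$$\mathrm h(y_2|V,\boldsymbol g)=\mathbb I(A;y_2|V,\boldsymbol g)+\mathrm h(z_2)\ge2\log Q-c.$$
So (3) gives the secure rate $(a+u)\log P-c$. By (5), its excess over $R_{\rm GT}$ grows at least linearly in $\log P$.

### C. The second case of Theorem 2

Here $a\ge\alpha_{12}$ and $b\ge\alpha_{21}$. We drop secrecy and use the genie of Etkin, Tse and Wang [20]. Give receiver $k$ the string $w_c$ and the signal $v_k^n=P^{\alpha_{\ell k}/2}g_{\ell k}x_k^n+z_\ell^n$, where $\ell\ne k$.

All quantities below are conditioned on $(w_c,\boldsymbol g)$, which makes the inputs independent. Then
$$nR_1-o(n)\le\mathbb I(x_1^n;y_1^n,v_1^n)=\mathrm h(v_1^n)-\mathrm h(z_2^n)+\mathrm h(y_1^n|v_1^n)-\mathrm h(v_2^n).$$
Adding the corresponding bound for user 2 gives
$$n(R_1+R_2)-o(n)\le\mathrm h(y_1^n|v_1^n)+\mathrm h(y_2^n|v_2^n)-2n\log(\pi e).$$
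At each time, $P^{-a/2}y_1-(g_{11}/g_{21})v_1$ is tame, because $a\ge\alpha_{12}$. Hence $\mathrm h(y_1^n|v_1^n)\le n(a\log P+c)$. In the same way, $\mathrm h(y_2^n|v_2^n)\le n(b\log P+c)$. Thus $C_{\rm sum}(R_c)\le D\log P+c$. ∎
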